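# The Worst-Case Gain of Weight Sharing in Spectrally Bounded Linear Graph Polynomial Convolution Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much complexity is saved by sharing one weight matrix among the $L$ residual layers of a graph polynomial convolution network. We compare this tied model with the generalized model, which has its own matrix in every layer. Both models are linear, with scalar output and unrestricted width. Both obey the same spectral norm bound on residual weights and the same Frobenius norm bounds on input and output weights. We prove that the largest ratio of their transductive Rademacher complexities, over all graphs, features and numbers of labels, is $\Theta(\sqrt{L/\log L})$. For the upper bound, we convert every generalized model exactly into a tied model of the same depth. For the lower bound, we construct noncommuting weights from a logarithmic spiral, together with an undirected graph with few labels. When a fixed fraction of an undirected graph is labeled and the residual scaling is at least one, the largest ratio is of order $L^{1/4}$ up to a factor $\sqrt{\log L}$.

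## 1 Introduction

Higher-order graph convolution is a common tool for node classification, particularly when adjacent nodes tend to carry different labels. Wimalawarne and Suzuki (2022) obtain such convolutions from a scaled residual network by dropping the activations of its residual layers and giving them one shared matrix. They call the result the graph polynomial convolution network (GPCN) and bound its transductive Rademacher complexity. Their Appendix A defines a *generalized polynomial model*, with a linear input layer and a separate matrix in each residual layer, and leaves its study to future research.

The generalized model has $L$ times as many residual parameters, so one expects it to have a larger complexity. This cannot be decided by comparing two upper bounds. It also depends on the norm. Under the column-wise $\ell_1$ constraints used for GPCN, the two models compute the same functions once the width exceeds $L$. Under spectral norm constraints, an elementary argument bounds the ratio of their complexities by $\sqrt{L+1}$, but does not show that the ratio ever exceeds one.

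| Constraint on residual weights | Labeled fraction | Largest ratio, generalized to tied |
|---|---|---|
| Column-wise $\ell_1$ norm (on all weights) | any | $1$ |
| Spectral norm, commuting normal matrices | any | $1$ |
| Spectral norm, scaling $\gamma\ge1$ | fixed | $\Omega(L^{1/4}/\sqrt{\log L})$ and $O(L^{1/4})$ |
| Spectral norm, any scaling $\gamma>0$ | unrestricted | $\Theta(\sqrt{L/\log L})$ |

*Table 1: Ratios of complexities for linear models of unrestricted width on undirected graphs.*

In this paper, we determine the worst-case ratio up to universal constants (Table 1). We construct a graph on which weight sharing lowers the complexity by a factor of order $\sqrt{L/\log L}$, and we prove that no graph gives more. Thus the logarithm is part of the answer. We also give two-sided spectral bounds for both models, which show that the gain is much smaller when labels are plentiful.

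## 2 Review

This section fixes the models and the complexity measure. Graphs are simple and undirected, with $N$ nodes and adjacency matrix $A$. We write $\bar A=\hat D^{-1/2}(A+I)\hat D^{-1/2}$, where $\hat D$ is the degree matrix of $A+I$. The feature matrix is $X\in\mathbb R^{N\times q}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and a *contraction* has norm at most one. The letters $c,C$ denote positive universal constants that may change between lines.

### 2.1 Graph Polynomial Convolution Models

The generalized model of width $h$ computes the scores $f\in\mathbb R^N$ by

$$X_0=XW_0,\qquad X_l=X_{l-1}+\gamma\bar AX_{l-1}W_l\quad(1\le l\le L),\qquad f=X_Lv,$$

where $\gamma>0$, $W_0\in\mathbb R^{q\times h}$, $W_l\in\mathbb R^{h\times h}$ and $v\in\mathbb R^h$. Expanding the recursion gives

$$f=\sum_{k=0}^L\binom Lk\gamma^k\bar A^kXW_0v_k,\qquad v_k=\binom Lk^{-1}\sum_{1\le l_1<\dots<l_k\le L}W_{l_1}\cdots W_{l_k}v.\tag{1}$$

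The *tied* model is GPCN with a linear input layer. It has $W_1=\dots=W_L=W$, so that $v_k=W^kv$. (The expansion printed by Wimalawarne and Suzuki has $L$ in place of $\binom Lk$ for $0<k<L$. We follow their recursion.)

Let $\mathcal F_{\rm gen}$ be the set of outputs of generalized models of any width with

$$\|W_0\|_{\rm F}\le1,\qquad \|W_l\|\le1\quad(1\le l\le L),\qquad\|v\|\le1.$$

Let $\mathcal F_{\rm tied}$ be the subset produced by tied models. A bound $\|W_l\|\le B$ is covered by replacing $\gamma$ with $\gamma B$. Other bounds on $W_0$ and $v$ rescale both classes equally.

### 2.2 Transductive Rademacher Complexity

Suppose that $M$ nodes are labeled and $U=N-M$ are not, with $M,U\ge1$. Put $Q=1/M+1/U$ and $p=MU/N^2$. Let $\epsilon_1,\dots,\epsilon_N$ be independent, equal to each of $\pm1$ with probability $p$ and to $0$ otherwise. The complexity in the generalization bound of El-Yaniv and Pechyony (2009) is

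$$\mathcal R(\mathcal F)=Q\,\mathbb E\sup_{f\in\mathcal F}\langle\epsilon,f\rangle.$$

## 3 Proposed Constructions

In this section, we describe how to tie a generalized model. We then describe a model and a graph for which tying is expensive.

### 3.1 Tying by a Dominating Measure

We say that a finite positive measure $\mu$ on the unit circle $\mathbb T$ *dominates* $v_0,\dots,v_L$ if

$$\Big\|\sum_{k=0}^La_kv_k\Big\|^2\le\int_{\mathbb T}\Big|\sum_{k=0}^La_kz^k\Big|^2d\mu(z)\qquad\text{for all }a_0,\dots,a_L\in\mathbb C.\tag{2}$$

Regard $L^2(\mu)$ as a real Hilbert space, and let $\mathcal K$ be the real span of $1,z,\dots,z^L$. Let $W$ be multiplication by $z$ followed by orthogonal projection onto $\mathcal K$, and let $v'$ be the constant function $1$. Then $W$ is a contraction and $W^kv'=z^k$ for $k\le L$. By (2), the rule $Tz^k=v_k$ defines a contraction on $\mathcal K$. Therefore

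$$v_k=TW^kv'\quad(0\le k\le L),\qquad\|v'\|^2=\mu(\mathbb T).\tag{3}$$

By (1), the tied model with weights $(W_0T,W,v')$ reproduces the generalized model on every graph. By Cauchy–Schwarz, the uniform measure of mass $L+1$ always dominates. This is the elementary bound $\sqrt{L+1}$.

### 3.2 Spiral Model

For $\xi=a+ib\in\mathbb C$, the Weyl displacement operator on $L^2(\mathbb R)$ is the unitary operator $(D(\xi)\varphi)(s)=e^{ib(2s-a)}\varphi(s-a)$. With the unit vector $\varphi_0(s)=(2/\pi)^{1/4}e^{-s^2}$, direct calculation gives

$$D(\xi)D(\xi')=e^{i\operatorname{Im}(\xi\overline{\xi'})}D(\xi+\xi'),\qquad\langle D(\xi)\varphi_0,\varphi_0\rangle=e^{-|\xi|^2/2}.\tag{4}$$

Inner products are linear in the first argument.

Let $L\ge4$, $\alpha=1/(28(1+\log L))$ and $\rho_l=\min(l,L-l)$. Define a closed polygon by $\zeta_0=\zeta_L=0$ and

$$\zeta_l=\sqrt{\alpha\rho_l}\,\exp\Big(-i\sum_{j=2}^l\arcsin\frac1{\sqrt{\rho_{j-1}\rho_j}}\Big),\qquad1\le l\le L-1.$$

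It winds out and back along approximately logarithmic spirals, and its interior steps sweep equal areas:

$$\operatorname{Im}(\zeta_{l-1}\overline{\zeta_l})=\alpha,\qquad2\le l\le L-1.\tag{5}$$

The *spiral model* has $v=\varphi_0$ and $W_l=D(\xi_l)$, where $\xi_l=\zeta_l-\zeta_{l-1}$. In Appendix A.3 we compress it to real matrices of width at most $(L+1)^2$.

The idea is that a random set of $k$ layers approximately follows the polygon shrunk by $k/L$. It acquires a phase proportional to the enclosed area, and hence to $k^2$. Condition (5) cancels the main fluctuation of this phase. The other errors are of order $\sum_l|\xi_l|^2\asymp\alpha\log L$, which dictates the choice of $\alpha$.

### 3.3 Core–Periphery Graph

The graph $G_s$ has a core made of sets $S_1,\dots,S_L$ with $s$ nodes each. Consecutive sets are joined by complete bipartite graphs. Each node of $S_1$ also has $s$ leaves of its own, and these $s^2$ leaves form the periphery $S_0$. When labels are few, almost all of them fall in $S_0$. The features in the core determine the coefficient with which each order of convolution reaches $S_0$.

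## 4 Theoretical Analysis

We begin with an exact formula for the tied model and two elementary cases in which sharing gains nothing. All proofs are in Appendix A.

**Proposition 1.** *The following hold for every graph and feature matrix.*

1. $\mathcal R(\mathcal F_{\rm tied})=Q\,\mathbb E\max_{|z|=1}\|X^\top(I+\gamma z\bar A)^L\epsilon\|$.
2. *The subclass of $\mathcal F_{\rm gen}$ with commuting normal residual weights has complexity $\mathcal R(\mathcal F_{\rm tied})$.*
3. *If instead $v$ and all columns of $W_0,\dots,W_L$ are constrained to have $\ell_1$ norm at most one, then the tied and generalized classes coincide at every width $h\ge L+1$.*

Our main results are the next two theorems.

**Theorem 1.** *Let $L\ge2$. For all real contraction matrices $W_1,\dots,W_L$ and all $\|v\|\le1$, there are real contractions $T,W$ and a vector $v'$ of dimension at most $L+1$ such that*

$$v_k=TW^kv'\quad(0\le k\le L),\qquad\|v'\|\le C\sqrt{L/\log L}.$$

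*Consequently, for every graph, feature matrix, $\gamma$ and $M$,*

$$\mathcal F_{\rm gen}\subseteq C\sqrt{L/\log L}\;\mathcal F_{\rm tied},\qquad\mathcal R(\mathcal F_{\rm gen})\le C\sqrt{L/\log L}\;\mathcal R(\mathcal F_{\rm tied}).$$

**Theorem 2.** *Fix $L\ge4$, $\gamma>0$ and the number of labels $M\ge1$. For all sufficiently large $s$, there is a single feature column on $G_s$ for which*

$$\mathcal R(\mathcal F_{\rm gen})\ge c\sqrt{L/\log L}\;\mathcal R(\mathcal F_{\rm tied})>0.$$

The conversion in Theorem 1 does not involve $\bar A$ or $X$. It therefore also applies to directed graphs, and to features produced by any trainable network placed before $W_0$. Theorem 2 shows that its cost cannot be reduced by more than a constant factor, even if the tied model may have any width and may depend on the graph.

The proofs also determine the order of the best constant in a noncommutative von Neumann inequality.

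**Corollary 1.** *Let $K_L$ be the least constant such that*

$$\Big\|\sum_{k=0}^La_k\binom Lk^{-1}\sum_{l_1<\dots<l_k}W_{l_1}\cdots W_{l_k}\Big\|\le K_L\max_{|z|=1}\Big|\sum_{k=0}^La_kz^k\Big|$$

*for all complex $a_k$ and all contraction matrices $W_1,\dots,W_L$ of any size. Then $K_L=\Theta(\sqrt{L/\log L})$.*

Theorem 2 uses a small labeled fraction. The next theorem shows that this is necessary on undirected graphs. Write $|\bar A|=(\bar A^2)^{1/2}$ and $\Sigma=\|(I+\gamma|\bar A|)^LX\|_{\rm F}$.

**Theorem 3.** *For every undirected graph and feature matrix,*

$$Qp\,\Sigma\le\mathcal R(\mathcal F_{\rm tied})\le\mathcal R(\mathcal F_{\rm gen})\le Q\sqrt{2p}\,\big(1+2\sqrt L\arctan\sqrt\gamma\big)^{1/2}\,\Sigma.$$

*In particular, the ratio of the complexities is at most $CL^{1/4}/\sqrt p$. Conversely, if $L\ge16$ and $\gamma\ge1$, then every sufficiently long cycle has a feature column for which the ratio is at least $c\,p\,L^{1/4}/\sqrt{\log L}$.*

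At a fixed labeled fraction, no upper bound for the tied model can therefore fall below a constant times $Q\Sigma$. If also $\gamma=O(1/L)$, as in an Euler discretization over a fixed time interval, both complexities are of order $Q\Sigma$ and sharing gains only a constant factor.

## 5 Related Methods

Transductive upper bounds for graph convolution were given by Oono and Suzuki (2020), Esser et al. (2021), and Wimalawarne and Suzuki (2022). Martirosyan et al. (2026) bound linear spectral networks by a quantity similar to $\Sigma$. Their layers have the form $g(\bar A)XW$, so the weights collapse to one product, whereas (1) contains all ordered subproducts. Marion (2023) obtains a width-dependent upper bound for residual networks that improves when the weights are tied. Bai et al. (2019) simulate an untied network by a wider tied one using a block shift. The same idea underlies Proposition 1(3) and the bound $\sqrt{L+1}$. To our knowledge, the optimal cost of tying in norm, and the resulting ratio of complexities, had not been determined.

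For scalar $W_l$, the inequality of Corollary 1 holds with constant one by the Grace–Walsh–Szegő theorem. Knese (2010) studies an extension of that theorem to commuting contractions. McCarthy and Timoney (2010) treat noncommuting operators averaged over all orderings. In our setting the layers fix a single ordering.

Our constructions borrow three known ideas. Closed loops of displacements produce quadratic phases in the quantum gates of Sørensen and Mølmer (2000). Polynomials with quadratic phases have small sup norm, which goes back to Hardy and Littlewood. The factorization in Appendix A.4 is the lattice factorization of paraunitary filter banks (Vaidyanathan, 1993), also used in quantum signal processing. The new ingredients are the equal-area spiral (Lemma 3) and the maximal inequality that matches it (Lemma 1).

## 6 Conclusions and Future Research

For spectrally bounded linear polynomial convolution, weight sharing lowers the transductive Rademacher complexity by a worst-case factor of order $\sqrt{L/\log L}$. The gain disappears for commuting normal weights, and it is invisible to column-wise $\ell_1$ bounds at large width. It remains to close the factor $\sqrt{\log L}$ in Theorem 3 and to determine the ratio at a prescribed width.

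## 7 Societal Impacts and Limitations

This work is theoretical and uses no personal data. It concerns the complexity of model classes and does not predict the test error of a particular training method. The lower bounds use a linear input layer and specially designed features, whose magnitudes may vary exponentially in $L$. We have not optimized the constants, so the results do not establish a large gap at the small depths common in experiments.

## References

- Bai, S., Kolter, J. Z., and Koltun, V. (2019). Deep equilibrium models. *NeurIPS*.
- El-Yaniv, R. and Pechyony, D. (2009). Transductive Rademacher complexity and its applications. *JAIR*, 35.
- Esser, P., Vankadara, L. C., and Ghoshdastidar, D. (2021). Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS*.
- Graham, S. W. and Kolesnik, G. (1991). *Van der Corput's Method of Exponential Sums*. Cambridge University Press.
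- Knese, G. (2010). Stable symmetric polynomials and the Schur–Agler class. arXiv:1008.4560.
- Latała, R. and Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 109.
- Marion, P. (2023). Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*.
- Martirosyan, V. A., Malitesta, D., Talbot, H., Giraldo, J. H., and Malliaros, F. D. (2026). Generalization bounds for spectral GNNs via Fourier domain analysis. arXiv:2604.00918.
- McCarthy, J. E. and Timoney, R. (2010). Polynomial inequalities for non-commuting operators. arXiv:1004.2157.
- Oono, K. and Suzuki, T. (2020). Optimization and generalization analysis of transduction through gradient boosting and application to multi-scale graph neural networks. *NeurIPS*.
- Sørensen, A. and Mølmer, K. (2000). Entanglement and quantum computation with ions in thermal motion. *Phys. Rev. A*, 62.
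- Vaidyanathan, P. P. (1993). *Multirate Systems and Filter Banks*. Prentice Hall.
- Wimalawarne, K. and Suzuki, T. (2022). Graph polynomial convolution models for node classification of non-homophilous graphs. arXiv:2209.05020.

## Appendix A: Proof of Theoretical Results

We write $b_{n,k}(t)=\binom nkt^k(1-t)^{n-k}$. The symbol $\oint$ denotes the average over $\theta\in[0,2\pi]$.

### A.1 The Tied Model

*Proof of Proposition 1.* Let $P(z)=\sum_{k=0}^Lc_kz^k$ with $c_k\in\mathbb R^q$, and let $P_j$ be its coordinates. We claim that the supremum over admissible tied weights satisfies

$$\sup\sum_k\langle c_k,W_0W^kv\rangle=\max_{|z|=1}\|P(z)\|.\tag{6}$$

If $u_j$ are the rows of $W_0$, the sum equals

$$\sum_j\langle u_j,P_j(W)v\rangle\le\Big(\sum_j\|P_j(W)v\|^2\Big)^{1/2}.$$

By the Sz.-Nagy dilation theorem, the powers of a contraction are compressions of the powers of one unitary operator. The spectral theorem then bounds the last expression by $\max_{|z|=1}\|P(z)\|$. For equality, identify $\mathbb R^2$ with $\mathbb C$, take a maximizing $z$, and set $W=z$, $v=1$ and $u_j=P_j(z)/\|P(z)\|$. Choosing $c_k=\binom Lk\gamma^kX^\top\bar A^k\epsilon$ proves part 1.

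For part 2, replace $z^k$ in $P$ by the average of the products $z_{l_1}\cdots z_{l_k}$. The Grace–Walsh–Szegő theorem says that every value of a symmetric multi-affine polynomial on the closed unit polydisc is attained at some $(z,\dots,z)$ with $|z|\le1$. Apply it to each linear functional of the new polynomial. By the maximum principle, the norm of the new polynomial on the polydisc is at most $\max_{|z|=1}\|P(z)\|$. Commuting normal matrices are simultaneously unitarily diagonalizable, so the upper bound in (6) persists. The rotations that attain it are commuting and normal.

For part 3, the constraints give $\|W_0v_k\|_1\le1$. On $\mathbb R^{L+1}$ take the output weight $e_0$, the shift $We_k=e_{k+1}$ with $We_L=0$, and the input weight whose $k$th column is $W_0v_k$. This tied model is admissible and has the same output. Larger widths are obtained by padding with zeros. ∎

### A.2 The Upper Bound

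By Section 3.1, Theorem 1 follows from the next proposition. So does the upper bound in Corollary 1.

**Proposition 2.** *For $L\ge2$, complex contraction matrices $W_1,\dots,W_L$ and $\|v\|\le1$, the vectors $v_k$ have a dominating measure of mass at most $CL/\log L$.*

By the singular value decomposition, each $W_l$ is the average of two unitary matrices. The $v_k$ are affine in each $W_l$, and the left side of (2) is convex in $(v_k)$. Averaging dominating measures therefore reduces the proposition to unitary $W_l$, which we now assume.

Put $V_n=W_{L+1-n}$. For $t\in[0,1]$ define

$$\psi_0=v,\qquad\psi_{n+1}(t,\theta)=(1-t+te^{i\theta}V_{n+1})\psi_n(t,\theta).$$

By induction, $\psi_n=\sum_{k=0}^nb_{n,k}(t)e^{ik\theta}v_{n,k}$, where $v_{0,0}=v$ and

$$v_{n+1,k}=\frac{n+1-k}{n+1}\,v_{n,k}+\frac k{n+1}\,V_{n+1}v_{n,k-1}.\tag{7}$$

In particular, $\|v_{n,k}\|\le1$ and $v_{L,k}=v_k$.

**Lemma 1.** *Let $\tau\in\{1/4,1/8,\dots\}$, and let $J$ be $[\tau,2\tau]$ or $[1-2\tau,1-\tau]$. Then*

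$$\mathcal M(n):=\oint\sup_{t\in J}\|\psi_n(t,\theta)\|^2\le\frac C{\log(2+\tau n)}.$$

*Proof.* **Step 1: two decreasing energies.** We use the identity

$$\|(1-s)x+sy\|^2=(1-s)\|x\|^2+s\|y\|^2-s(1-s)\|x-y\|^2.$$

Applied to the recursion for $\psi_n$, it gives

$$\Delta_n:=\|\psi_n\|^2-\|\psi_{n+1}\|^2=t(1-t)\|(I-e^{i\theta}V_{n+1})\psi_n\|^2.\tag{8}$$

Thus $\mathcal M$ is nonincreasing and at most one.

Put $E_n(t)=\sum_kb_{n,k}(t)\|v_{n,k}\|^2$ and $r_{n,k}=v_{n,k+1}-V_{n+1}v_{n,k}$. Applied to (7), the identity gives, for $n\ge1$,

$$\delta_n(t):=E_n(t)-E_{n+1}(t)=\frac n{n+1}\,t(1-t)\sum_{k=0}^{n-1}b_{n-1,k}(t)\|r_{n,k}\|^2.\tag{9}$$

Let $\bar\delta_n$ be the average of $\delta_n$ over $J$. Telescoping shows that $\sum_n\bar\delta_n\le1$. Note also that $t(1-t)\ge\tau/2$ on $J$.

**Step 2: a spectral cutoff.** Fix $n\ge1$ and $\eta>0$. Let $\Pi_\theta$ be the spectral projection of $V_{n+1}$ onto its eigenvalues $\lambda$ with $|1-e^{i\theta}\lambda|\le\eta$. It commutes with $V_{n+1}$, and $\oint\|\Pi_\theta y\|^2\le\eta\|y\|^2$ for every fixed vector $y$. Define

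$$F_n(t,\theta)=\sum_kb_{n,k}(t)\|\Pi_\theta v_{n,k}\|^2.$$

Convexity gives $\|\Pi_\theta\psi_n\|^2\le F_n$. Bounding the complementary projection by (8), we obtain

$$\|\psi_n\|^2\le F_n+\frac{2\Delta_n}{\tau\eta^2}\qquad(t\in J).\tag{10}$$

Next,

$$\partial_tF_n=n\sum_kb_{n-1,k}(t)\big(\|\Pi_\theta v_{n,k+1}\|^2-\|\Pi_\theta v_{n,k}\|^2\big).$$

Since $\|\Pi_\theta v_{n,k}\|=\|\Pi_\theta V_{n+1}v_{n,k}\|$, the bracket has absolute value at most

$$\|\Pi_\theta r_{n,k}\|\big(\|\Pi_\theta v_{n,k+1}\|+\|\Pi_\theta v_{n,k}\|\big).$$

By Cauchy–Schwarz, the average of this over $\theta$ is at most $2\eta\|r_{n,k}\|$. By (9), it follows that $\oint|\partial_tF_n|\le4\eta n\sqrt{\delta_n(t)/\tau}$ on $J$. Also $\oint F_n\le\eta$ at each fixed $t$. Integrating the derivative over $J$ gives

$$\oint\sup_{t\in J}F_n\le\eta+4\eta n\sqrt{\tau\bar\delta_n}.\tag{11}$$

**Step 3: averaging over layers.** Let $n'<n''$ satisfy $\tau n'\ge1$ and $H:=\sum_{n'\le n<n''}1/n\ge1$. At layer $n$ choose $\eta^2=8/(\tau nH)$. Average (10) over $n'\le n<n''$ with weights $1/(nH)$. The terms $\Delta_n$ telescope, so

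$$\|\psi_{n''}\|^2\le\sum_n\frac{F_n}{nH}+\frac14\|\psi_{n'}\|^2.$$

Take the supremum over $J$, average over $\theta$, and use (11):

$$\mathcal M(n'')\le\frac{\mathcal M(n')}4+\frac{\sqrt8}{H^{3/2}}\Big(\frac1{\sqrt\tau}\sum_nn^{-3/2}+4\sum_n\sqrt{\bar\delta_n/n}\Big)\le\frac{\mathcal M(n')}4+\frac{20}H.$$

Here we used $\sum_{n\ge n'}n^{-3/2}\le3/\sqrt{n'}$ and $\sum_n\sqrt{\bar\delta_n/n}\le\sqrt H$.

Finally, let $n_j=4^{2^j}/\tau$ for $j\ge0$. Between $n_j$ and $n_{j+1}$ we have $H\ge2^j$, so induction gives $\mathcal M(n_j)\le80\cdot2^{-j}$. For $n_j\le n<n_{j+1}$ we have $\log(\tau n)<2^{j+1}\log4$, and the lemma follows by monotonicity. For $n<n_0$ it follows from $\mathcal M\le1$. ∎

To recover the $v_k$ from $\psi_L$, we use Gaussian windows. Put

$$g(y)=e^{-y^2/2},\qquad g_k(t)=g\Big(\frac{(L+2)t-k-1}{\sqrt L}\Big),\qquad d_k=(L+1)\int_0^1g_k(t)b_{L,k}(t)\,dt.$$

**Lemma 2.** *There are numbers $(\beta_j)_{j\in\mathbb Z}$ with $\sum_j|\beta_j|\le C$ and $1/d_k=\sum_j\beta_je^{i\pi jk/L}$ for $0\le k\le L$.*

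*Proof.* Let $B_0<\dots<B_L$ be the order statistics of $L+1$ independent uniform points in $[0,1]$. The density of $B_k$ is $(L+1)b_{L,k}$. Hence $d_k=\mathbb Eg(Y_k)$, where $Y_k=((L+2)B_k-k-1)/\sqrt L$. The mean and variance of the beta distribution give

$$\mathbb EY_k^2=\frac{(k+1)(L+1-k)}{L(L+3)}\le1.$$

Since $g(y)\ge1-y^2/2$, we get $1/2\le d_k\le1$.

For $k<L$, the identity $\mathbb E[B_{k+1}-B_k\mid B_k]=(1-B_k)/(L+1-k)$ gives

$$\mathbb E[Y_{k+1}-Y_k\mid Y_k]=-\frac{Y_k}{L+1-k}.$$

Uniform spacings are exchangeable, so $\mathbb E(Y_{k+1}-Y_k)^2=\mathbb EY_0^2\le1/L$. Since $|g'(y)|\le|y|$ and $|g''|\le1$, Taylor's formula gives

$$|d_{k+1}-d_k|\le\frac{\mathbb EY_k^2}{L+1-k}+\frac1{2L}\le\frac2L.$$

Consider the even, $2\pi$-periodic, piecewise linear function with value $1/d_k$ at $\pi k/L$. It is bounded by $2$ and has slope at most $8/\pi$. Parseval's identity for its derivative and Cauchy–Schwarz show that its Fourier coefficients $\beta_j$ satisfy $\sum_j|\beta_j|\le C$. ∎

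*Proof of Proposition 2.* Let $n=\lfloor L/2\rfloor$, $\omega(t)=\min(t,1-t)^{1/4}$ and

$$w(\theta)=\sup_{0<t<1}\omega(t)\|\psi_n(t,\theta)\|^2.$$

The intervals of Lemma 1 cover $(0,1)$. Splitting the following dyadic sum at $\tau=n^{-1/2}$ gives

$$\oint w\le C\sum_\tau\frac{\tau^{1/4}}{\log(2+\tau n)}\le\frac C{\log L}.\tag{12}$$

Write $\psi_L=\Phi\psi_n$, where $\Phi(t,\theta)$ is the product of the remaining $L-n$ factors. For a unit vector $u$, we have $\Phi^*u=\sum_kb_{L-n,k}(t)e^{-ik\theta}u_k$ with $\|u_k\|\le1$. By Parseval's identity and the standard bound on binomial probabilities,

$$\oint\|\Phi^*u\|^2\le\max_kb_{L-n,k}(t)\le\frac C{\sqrt{Lt(1-t)}}.$$

Since $t^{-3/4}$ is integrable at zero,

$$\int_0^1\oint\frac{\|\Phi^*u\|^2}{\omega(t)}\,dt\le\frac C{\sqrt L}.\tag{13}$$

Given $a(z)=\sum_{k=0}^La_kz^k$, put

$$\tilde a(z)=\sum_k\frac{a_k}{d_k}z^k,\qquad Z(t,\theta)=\sum_k\frac{a_k}{d_k}\,g_k(t)e^{-ik\theta}.$$

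Orthogonality in $\theta$ and the definition of $d_k$ give

$$\sum_ka_kv_k=(L+1)\int_0^1\oint Z\,\psi_L\,dt.$$

Pair this identity with $u$, and use $|\langle\psi_L,u\rangle|\le\|\psi_n\|\,\|\Phi^*u\|$. Apply Cauchy–Schwarz with weight $\omega$, then (13), and maximize over $u$. The result is

$$\Big\|\sum_ka_kv_k\Big\|^2\le CL^{3/2}\oint w(\theta)\int_0^1|Z(t,\theta)|^2dt.\tag{14}$$

In the variable $s=(L+2)t-1$, the windows $g_k$ are integer translates of $e^{-s^2/(2L)}$. Extend the inner integral to $\mathbb R$ and apply Plancherel's theorem:

$$\int_0^1|Z(t,\theta)|^2dt\le\int_{\mathbb R}|\tilde a(e^{-i(\theta+y)})|^2d\nu(y).$$

Here $\nu$ is a Gaussian measure of mass $\sqrt{\pi L}/(L+2)$ that depends only on $L$. By Lemma 2, $\tilde a(z)=\sum_j\beta_ja(e^{i\pi j/L}z)$, and so

$$|\tilde a(z)|^2\le C\sum_j|\beta_j|\,|a(e^{i\pi j/L}z)|^2.$$

Substituting both bounds into (14) gives (2) for a positive measure $\mu$ that does not depend on $a$. By (12), its mass is at most

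$$CL^{3/2}\cdot\frac1{\log L}\cdot L^{-1/2}=\frac{CL}{\log L}.\qquad∎$$

### A.3 The Lower Bound

**Lemma 3.** *Let $\kappa=\alpha(L-2)/L^2$. The spiral model satisfies $|\langle v_k,\varphi_0\rangle-e^{i\kappa k^2}|\le1/2$ for $0\le k\le L$.*

*Proof.* We have $|\xi_1|^2=|\xi_L|^2=\alpha$. For $2\le l\le L-1$, the law of cosines gives

$$\frac{|\xi_l|^2}\alpha=\big(\sqrt{\rho_l}-\sqrt{\rho_{l-1}}\big)^2+2\Big(\sqrt{\rho_{l-1}\rho_l}-\sqrt{\rho_{l-1}\rho_l-1}\Big)\le\frac3{\min(l-1,L-l)}.$$

Hence $\mathcal E:=\sum_l|\xi_l|^2\le8\alpha(1+\log L)$.

Let $\chi\in\{0,1\}^L$ be the indicator of a uniformly random $k$-subset. Put $t=k/L$, $y=\chi-t\mathbf 1$ and

$$\Gamma(x)=\sum_{j<l}x_jx_l\operatorname{Im}(\xi_j\overline{\xi_l}).$$

Since $\sum_l\xi_l=0$, equation (4) gives

$$\langle v_k,\varphi_0\rangle=\mathbb E\exp\Big(i\Gamma(\chi)-\frac12\Big|\sum_ly_l\xi_l\Big|^2\Big).\tag{15}$$

Expand $\Gamma(t\mathbf 1+y)$. The constant term is $t^2\sum_l\operatorname{Im}(\zeta_{l-1}\overline{\zeta_l})$. The coefficient of $y_l$ in the linear term is

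$$t\operatorname{Im}\big(\zeta_{l-1}\overline{\xi_l}-\xi_l\overline{\zeta_l}\big)=2t\operatorname{Im}(\zeta_{l-1}\overline{\zeta_l}).$$

Using (5) and $\sum_ly_l=0$, we obtain

$$\Gamma(\chi)=\kappa k^2-2t\alpha(y_1+y_L)+\Gamma(y).\tag{16}$$

The $y_l$ are exchangeable and sum to zero, with $|y_l|\le1$ and $\mathbb Ey_l^2=t(1-t)\le1/4$. Therefore

$$\mathbb E\Big|\sum_ly_l\xi_l\Big|^2=t(1-t)\frac L{L-1}\,\mathcal E\le\frac{\mathcal E}2.$$

The same properties give

$$(L-2)\,|\mathbb Ey_1^2y_2y_3|=|\mathbb Ey_1^2y_2(y_1+y_2)|\le\frac12,\qquad(L-3)\,\mathbb Ey_1y_2y_3y_4=-3\,\mathbb Ey_1^2y_2y_3.$$

A pair of indices meets $2(L-2)$ other pairs and is disjoint from $\binom{L-2}2$ pairs. The second moment matrix of $(y_jy_l)_{j<l}$ thus has absolute row sums at most $\frac14+1+\frac34=2$. It follows that

$$\mathbb E\,\Gamma(y)^2\le2\sum_{j<l}|\xi_j|^2|\xi_l|^2\le\mathcal E^2.$$

Combining these estimates with (15) and (16),

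$$|\langle v_k,\varphi_0\rangle-e^{i\kappa k^2}|\le4\alpha+\mathcal E+\frac{\mathcal E}4\le14\alpha(1+\log L)=\frac12.\qquad∎$$

**Lemma 4.** *For $L\ge4$, there are real numbers $a_0,\dots,a_L$ and an admissible generalized model with $q=1$ and width at most $(L+1)^2$ such that*

$$\sum_ka_kW_0v_k\ge\frac{L+1}4,\qquad\max_{|z|=1}\Big|\sum_ka_kz^k\Big|\le C\sqrt{L\log L}.$$

*Proof.* Lemma 3 gives

$$\sum_k\cos(\kappa k^2)\operatorname{Re}\langle v_k,\varphi_0\rangle+\sum_k\sin(\kappa k^2)\operatorname{Im}\langle v_k,\varphi_0\rangle\ge\frac{L+1}2.$$

Choose the larger of the two sums. Accordingly, let $a_k$ be $\cos(\kappa k^2)$ or $\sin(\kappa k^2)$, and let $W_0$ be the real or imaginary part of $\langle\cdot,\varphi_0\rangle$.

Van der Corput's second derivative estimate (Graham and Kolesnik, 1991, Theorem 2.2) gives, for all real $\theta$,

$$\Big|\sum_{k=0}^Le^{i(\kappa k^2+\theta k)}\Big|\le C\big(L\kappa^{1/2}+\kappa^{-1/2}\big).$$

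Since $\kappa\asymp1/(L\log L)$, this estimate and its complex conjugate prove the second inequality.

It remains to obtain finite width. Regard $L^2(\mathbb R)$ as a real Hilbert space. Let $\mathcal K$ be the real span of $\varphi_0$ and the coefficients of the polynomials

$$(I+\lambda W_j)\cdots(I+\lambda W_L)\varphi_0,\qquad1\le j\le L.$$

Its dimension is at most $(L+1)^2$. Replace each $W_l$ by its compression to $\mathcal K$, which is a contraction, and restrict $W_0$ to $\mathcal K$. By downward induction on $j$, the displayed polynomials do not change. Hence neither do the $v_k$. ∎

Since $\|W_0\|\le1$ and $\|v\|=1$, Lemma 4 gives $K_L\ge c\sqrt{L/\log L}$. This completes the proof of Corollary 1.

*Proof of Theorem 2.* In this proof, $O(\cdot)$ refers to $s\to\infty$ with $L,\gamma,M$ fixed.

The span of the unit vectors $e_j=\mathbf 1_{S_j}/\sqrt{|S_j|}$, $0\le j\le L$, is invariant under $\bar A$. In this basis $\bar A$ is tridiagonal. Its first off-diagonal entry is $\sqrt{s/(4s+2)}$, and the others are at least $s/(2s+1)$. All of them are at least $1/3$.

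The matrix $(\langle e_0,\bar A^ke_j\rangle)_{0\le k,j\le L}$ is therefore triangular, with entries bounded by one and diagonal entries at least $3^{-L}$. Its inverse is bounded uniformly in $s$. With $a_k$ from Lemma 4, we can thus choose a feature column $x$ in the span such that

$$\|x\|=O(s),\qquad\binom Lk\gamma^k\langle e_0,\bar A^kx\rangle=s\,a_k\quad(0\le k\le L).$$

By (1), every output $f$ of either class is constant on each $S_j$, and its value on $S_0$ is $\sum_ka_kW_0v_k$. Since $\|f\|\le(1+\gamma)^L\|x\|=O(s)$, its values on the core are $O(\sqrt s)$, uniformly over the class. Now $p\sim M/s^2$, so the core changes $\mathbb E\sup_f\langle\epsilon,f\rangle$ by at most $2pLs\cdot O(\sqrt s)=O(s^{-1/2})$.

Let $\Lambda_s=\mathbb E|\sum_{i\in S_0}\epsilon_i|$. It is at least the probability that exactly one summand is nonzero, which tends to $2Me^{-2M}>0$. Both classes are symmetric under $f\mapsto-f$. Hence Lemma 4 and (6) give

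$$Q^{-1}\mathcal R(\mathcal F_{\rm gen})\ge\frac{L+1}4\,\Lambda_s-O(s^{-1/2}),$$

$$Q^{-1}\mathcal R(\mathcal F_{\rm tied})\le C\sqrt{L\log L}\;\Lambda_s+O(s^{-1/2}).$$

This proves the claimed ratio for large $s$. The tied complexity is positive because $x\ne0$ and $\pm x\in\mathcal F_{\rm tied}$. ∎

### A.4 A Fixed Labeled Fraction

For vectors $y_i$ in a Hilbert space and independent uniform signs $\sigma_i$, we have $\mathbb E\|\sum_i\sigma_iy_i\|\ge(\frac12\sum_i\|y_i\|^2)^{1/2}$ (Latała and Oleszkiewicz, 1994). Write $\epsilon_i$ as $\sigma_i$ times an independent Bernoulli variable of mean $2p$. Jensen's inequality then gives

$$\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|\ge\sqrt2\,p\,\Big(\sum_i\|y_i\|^2\Big)^{1/2}.\tag{17}$$

*Proof of Theorem 3.* **The spectral bounds.** Taking $z=\pm1$ in Proposition 1 and using (17) gives

$$Q^{-1}\mathcal R(\mathcal F_{\rm tied})\ge\sqrt2\,p\max_\pm\|(I\pm\gamma\bar A)^LX\|_{\rm F}\ge p\,\Sigma.$$

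Let $(\lambda_j,\phi_j)$ be an orthonormal eigensystem of $\bar A$. Put

$$t_j=\frac{\gamma|\lambda_j|}{1+\gamma|\lambda_j|},\qquad\nu_j=(1+\gamma|\lambda_j|)^{2L}\|X^\top\phi_j\|^2,\qquad b_k^*=\max_{0\le t\le\gamma/(1+\gamma)}b_{L,k}(t).$$

Then $\sum_j\nu_j=\Sigma^2$. Since $\|W_0v_k\|\le1$, equation (1) gives

$$Q^{-1}\mathcal R(\mathcal F_{\rm gen})\le\sqrt{2p}\sum_k\binom Lk\gamma^k\|\bar A^kX\|_{\rm F}=\sqrt{2p}\sum_k\Big(\sum_jb_{L,k}(t_j)^2\nu_j\Big)^{1/2}.$$

Use $b_{L,k}(t_j)^2\le b_k^*\,b_{L,k}(t_j)$ and Cauchy–Schwarz in $k$. The right side is then at most $\sqrt{2p}\,(\sum_kb_k^*)^{1/2}\Sigma$. The binomial variance gives

$$\sum_k|b'_{L,k}(t)|=\sum_kb_{L,k}(t)\frac{|k-Lt|}{t(1-t)}\le\sqrt{\frac L{t(1-t)}}.$$

Integrating from $0$ to $\gamma/(1+\gamma)$ yields $\sum_kb_k^*\le1+2\sqrt L\arctan\sqrt\gamma$, as required.

**Filters with prescribed signs.** Let $n=\lfloor\sqrt L/4\rfloor$ and $\ell=\lfloor L/(2n)\rfloor\ge\sqrt L$. Write

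$$1-t+te^{2\pi i/\ell}=r(t)e^{i\vartheta(t)}.$$

As $t$ runs over $[0,1/2]$, the angle $\vartheta$ increases from $0$ to $\pi/\ell$. Moreover $r(t)^L\ge\cos(\pi/\ell)^L\ge e^{-\pi^2}$. Choose $\tau_j\in(0,1/2]$ with $\vartheta(\tau_j)=\pi j/(n\ell)$ for $1\le j\le n$.

For $\sigma\in\{\pm1\}^n$, put

$$P(z)=\sum_{j=1}^n\sigma_j\Big(\frac1n\sum_{k=0}^{n-1}z^ke^{-2\pi ijk/n}\Big)^2.$$

Then $P(e^{2\pi ij/n})=\sigma_j$, and $|P|\le1$ on $\mathbb T$ by Parseval's identity. The Fejér–Riesz theorem writes a nonnegative trigonometric polynomial as the squared modulus of a polynomial of the same degree. Applied to $1-|P|^2$, it makes $P$ the first coordinate of a $\mathbb C^2$-valued polynomial $\mathbf P$ of degree at most $2n$ and unit norm on $\mathbb T$.

If a polynomial of unit norm on $\mathbb T$ has degree at most $d\ge1$, its coefficients of $z^d$ and $z^0$ are orthogonal. Let $\Pi$ project onto the span of the former. Multiplication by $z^{-1}\Pi+I-\Pi$ gives a polynomial of degree at most $d-1$, again of unit norm. Repeating this, we obtain

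$$\mathbf P(z)=\prod_{m=1}^{2n}(z\Pi_m+I-\Pi_m)\,v,\qquad\|v\|=1.$$

Work in $\mathbb C^2=\mathbb R^4$. Use $2n$ consecutive blocks of $\ell$ layers, with weight $e^{2\pi i/\ell}\Pi_m+e^{-2\pi i/\ell}(I-\Pi_m)$ in block $m$. Use the identity in any remaining layers, and let $W_0$ take the real part of the first coordinate.

At an eigenvalue $\lambda\ge0$, with $t=\gamma\lambda/(1+\gamma\lambda)$, this model has frequency response $(1+\gamma\lambda)^L\Psi_\sigma(t)$, where

$$\Psi_\sigma(t)=r(t)^{2n\ell}\operatorname{Re}\Big[e^{-2in\ell\vartheta(t)}P\big(e^{2i\ell\vartheta(t)}\big)\Big].$$

In particular, $\sigma_j\Psi_\sigma(\tau_j)\ge e^{-\pi^2}$.

**The cycle.** The eigenvalues $(1+2\cos(2\pi k/N))/3$ of $\bar A$ become dense in $[-1/3,1]$ as $N\to\infty$. Since $\gamma\ge1$, a sufficiently long cycle has orthonormal eigenvectors $\phi_1,\dots,\phi_n$ with positive eigenvalues $\lambda_j$ whose values $t_j$ are as close to $\tau_j$ as we wish. By continuity, we may assume $\sigma_j\Psi_\sigma(t_j)\ge e^{-\pi^2}/2$ for all $j$ and $\sigma$.

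Take the feature column $x=\sum_j(1+\gamma\lambda_j)^{-L}\phi_j$. Choosing $\sigma_j$ to be the sign of $\langle\epsilon,\phi_j\rangle$ and using (17) gives

$$Q^{-1}\mathcal R(\mathcal F_{\rm gen})\ge c\,p\,n.$$

By Proposition 1,

$$Q^{-1}\mathcal R(\mathcal F_{\rm tied})=\mathbb E\max_{|z|=1}|\epsilon^\top y(z)|,\qquad y(z)=\sum_j(1-t_j+t_jz)^L\phi_j,$$

and $\|y(z)\|\le\sqrt n$ on $\mathbb T$. Bernstein's inequality bounds the derivative of a polynomial of degree $L$ on $\mathbb T$ by $L$ times its maximum. Hence the maximum above is at most twice the maximum over the $8L$th roots of unity. The $\epsilon_i$ are independent, centered and bounded by one, so Hoeffding's inequality and a union bound give

$$Q^{-1}\mathcal R(\mathcal F_{\rm tied})\le C\sqrt{n\log L}.$$

Since $n\asymp\sqrt L$, the ratio is at least $c\,p\,L^{1/4}/\sqrt{\log L}$. ∎
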